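\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\uU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\begin{document}
\title[Tail estimates in the first Borel-Cantelli Lemma for Gaussian events]
{Tail estimates in the first Borel-Cantelli Lemma for Gaussian events\\
with applications to deviation frequencies for linear SDE}
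\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the logarithmic tail asymptotics of the overlap statistic for two classes of
dependent Gaussian events. We apply this to schemes on uniform grids for scalar linear SDE
with smooth coefficients and additive noise. For $\la>1$ we count the step numbers $N$ at
which the terminal error exceeds $\sqrt{2\la\ln N}$ times the minimal root mean square
error, which is assumed positive. For the mean square optimal scheme based on the Brownian
increments, the count is at least $k$ with probability
$\exp\big(-(\frac{\pi^2\la}{6e^{2\gamma}}+o(1))\frac{k\ln k}{(\ln\ln k)^2}\big)$,
where $\gamma$ is Euler's constant. A correction by M\"obius inversion lowers this to at most
$\exp(-ck\ln k)$, and no scheme using the same data gets below $\exp(-(2\la+o(1))k\ln k)$.
For the Euler scheme applied to an Ornstein-Uhlenbeck process the tail is polynomial,
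with an explicit exponent.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\noindent By the first Borel-Cantelli Lemma, events $(E_n)_{n\in\NN}$ with summable
probabilities have an a.s.\ finite overlap statistic $\oO=\sum_n\ind_{E_n}$.
Estrada and H\"ogele \cite{EH22} convert the decay of $\PP(E_n)$ into moments of $\oO$.
If $\PP(E_n)\le Cn^{-q}$ with $q>2$, they obtain the moments of order less than $q-1$.
For independent events they refine Freedman's much stronger bound \cite{Fr73},
\begin{equation}\label{e:Freedman}
\PP(\oO\ge k)\le\exp(-k\ln k+O(k)).
\end{equation}
In their last application \cite[Sec.~3.3.2]{EH22}, a numerical scheme for a stochastic
differential equation (SDE) is run with $N=1,2,3,\dots$ steps on one Brownian path.
The number of runs that miss a fixed error tolerance, called the deviation frequency,
is shown to have a polynomially bounded tail. Shrinking tolerances were brought into this
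framework in \cite{EHS23,HS23}. The error events of a scheme are in general neither nested
nor independent, which leaves two questions.
\begin{enumerate}
\item[i.)] What is the true tail of the deviation frequency for the usual schemes?
\item[ii.)] How light can this tail be made by \textit{any} scheme?
\end{enumerate}

\noindent Earlier work on these questions is of two kinds. On the side of the
Borel-Cantelli Lemma, the bounds for dependent events in \cite{EH22,EHS23,HS23} pass through
the last index at which an error occurs and use only the numbers $\PP(E_n)$.
Exact tails are known for independent events \cite{IK26}. On the numerical side,
mean square lower bounds for one grid go back to Clark and Cameron \cite{CC80}, and
pathwise rates are derived from $L^p$ rates in \cite{KN07}. Chen, Chen and Hong \cite{CCH26}
recently found the sharp a.s.\ error of the Euler scheme for nonlinear equations with additive
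noise, along geometric sequences of step numbers. To our knowledge, the tail of the number of
failures among all $N$ has not been determined in these works or elsewhere for the equations
considered here. It depends on arithmetic: in the simplest case the errors with $M$ and $N$
steps have correlation $\gcd(M,N)^2/(MN)$. Sums of these numbers were estimated by G\'al
\cite{Ga49}, and with the sharp constant by Lewko and Radziwi\l\l\ \cite{LR17}.

We treat scalar linear SDE with smooth coefficients and additive noise, at the terminal time
and on uniform grids. A scheme of class $m$ may use $m$ Wiener integrals per step in any
measurable way (Definition~\ref{d:scheme}); class $1$ uses the increments alone.
Let $\sigma_N$, assumed positive, be the least root mean square error in this class.
Let $\oO_\la$ count the $N$ at which the error exceeds $\sigma_N\sqrt{2\la\ln N}$.
For $\la\le1$ no scheme has summable failure probabilities.
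For $\la>1$ we prove the following as $k\to\infty$, where $\gamma$ is Euler's constant.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
Scheme of class $m$ & $-\ln\PP(\oO_\la\ge k)$ & \\ \hline
any scheme & $\le(2\la+o(1))\,k\ln k$ & Theorem~\ref{t:all}\\
mean square optimal, $m$ odd &
$\sim\dfrac{\pi^2\la}{(4m+2)e^{2\gamma}}\,\dfrac{k\ln k}{(\ln\ln k)^2}$ & Theorem~\ref{t:opt}\\
mean square optimal, $m$ even & $\asymp k\ln k$ & Theorem~\ref{t:opt}\\
M\"obius corrected & $\asymp k\ln k$ & Theorem~\ref{t:mob}\\
It\^o-Taylor, Ornstein-Uhlenbeck case, $\la>\binom{2m}{m+1}^2$ &
$\sim\vartheta\ln k$, with $\vartheta$ explicit & Theorem~\ref{t:taylor}
\end{tabular}
\end{center}
The last line includes the scheme used in \cite{EH22}, so at these tolerances a polynomial
bound is the best possible for that scheme. The speed $k\ln k$ of independent events is the
limit for all schemes. It is attained, but for odd $m$ the mean square optimal scheme misses it.
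For a fixed tolerance, as in \cite{EH22}, the best speed is $k^{2m+1}$
(Theorems~\ref{t:all} and~\ref{t:mob}). Thus question ii.) is answered up to a constant factor
in the exponent. We do not determine that factor.

Section~\ref{s:main} proves two general results on Gaussian exceedances
(Theorems~\ref{t:main1} and~\ref{t:main2}). Section~\ref{s:app} applies them by means of a
weighted version of G\'al's theorem (Lemma~\ref{l:Gal}), which explains why the constant in the
second line of the table does not depend on the coefficients of the equation.

\section{\textbf{The main results: tails of the overlap statistic of Gaussian events}}\label{s:main}

\noindent Subsection~\ref{ss:tools} collects two standard tools.
Subsection~\ref{ss:first} treats square summable correlations and
Subsection~\ref{ss:second} treats sequences with a common component.

We write $\ell_x:=\sqrt{2\ln x}$ for $x\ge1$. For a centered Gaussian family $Z=(Z_n)$ indexed
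by positive integers let
\[
\oO_\la:=\#\{n: |Z_n|>\sqrt\la\,\ell_n\},\qquad
\Gamma_Z(k):=\sup\Big\{\Var\Big(\sum_{n\in A}c_nZ_n\Big): |A|\le k,\ \sum_{n\in A}c_n^2\le1\Big\}.
\]
Thus $\Gamma_Z(k)$ bounds the eigenvalues of the covariance matrix of any $k$ members of $Z$.
We use freely that a centered Gaussian variable $\xi$ satisfies
$\PP(|\xi|>x)\le\exp(-x^2/(2\Var\xi))$ for $x\ge0$.

\subsection{Concentration and change of measure}\label{ss:tools}

\begin{lem}\label{l:conc}
Let $(Z_n)_{n\in I}$ be a countable centered Gaussian family. Let $v_n\ge0$ and $r>0$ satisfy
$\PP(\#\{n:|Z_n|>v_n\}\le r)\ge1/2$, which is the case if $\sum_n\PP(|Z_n|>v_n)\le r/2$. Then
\[
\PP\big(\#\{n:|Z_n|>v_n+s\}\ge j+r\big)\le\exp\Big(-\frac{js^2}{2\Gamma_Z(j)}\Big)
\qquad\mbox{for all }j\in\NN,\ s>0.
\]
\end{lem}

\begin{proof}
By monotone convergence we may assume that $I$ is finite. Write $Z=T\xi$ with a standard
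Gaussian vector $\xi$. The set $B$ of all $x'$ with $\#\{n:|(Tx')_n|>v_n\}\le r$ has Gaussian
measure at least $1/2$. If $x$ lies in the event to be estimated and $x'\in B$, then
$|(T(x-x'))_n|>s$ for $j$ indices $n$. The corresponding rows of $T$ form a matrix of squared
norm at most $\Gamma_Z(j)$. Hence $|x-x'|^2\ge js^2/\Gamma_Z(j)$. The claim follows from the
Gaussian isoperimetric inequality of Borell and Sudakov-Tsirelson \cite{Bo75}, in the form
$\PP(\operatorname{dist}(\xi,B)\ge t)\le e^{-t^2/2}$.
\end{proof}

\begin{prop}\label{p:bounded}
Let $Z$ be a centered Gaussian sequence with $\sup_k\Gamma_Z(k)<\infty$ and
$\limsup_n\Var Z_n<\la$. Then there is $c>0$ such that every nondecreasing sequence $(u_n)$ with
$u_n\ge\sqrt\la\,\ell_n$ for large $n$ satisfies
\[
\PP(\#\{n:|Z_n|>u_n\}\ge k)\le\exp\big(-c\,k\,u_{\lceil k/2\rceil}^2\big)\qquad\mbox{for large }k.
\]
\end{prop}

\begin{proof}
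Choose $\theta\in(0,1)$ with $\theta^2\la>\limsup_n\Var Z_n$, so that
$\sum_n\PP(|Z_n|>\theta u_n)<\infty$. Apply Lemma~\ref{l:conc} to the indices $n>k/2$ with
$v_n=\theta u_n$, $r=1$, $j=\lceil k/4\rceil$ and $s=(1-\theta)u_{\lceil k/2\rceil}$.
\end{proof}

\noindent Let $(S,Z)$ be centered and jointly Gaussian, $v:=\Var S$ and
$d\PP^S:=e^{S-v/2}d\PP$. By the Cameron-Martin formula, the law of $(Z_n)$ under $\PP^S$ is
the law of $(Z_n+\Cov(S,Z_n))$ under $\PP$.

\begin{lem}\label{l:tilt}
If $\PP^S(B)\ge q>0$, then $\ln\PP(B)\ge-v/2-\sqrt{2v/q}+\ln(q/2)$.
\end{lem}

\begin{proof}
Under $\PP^S$ the variable $S$ has mean and variance $v$. By Chebyshev's inequality, the event
$B\cap\{S\le v+\sqrt{2v/q}\}$ has $\PP^S$-probability at least $q/2$.
Integrate $e^{-S+v/2}$ over this event with respect to $\PP^S$.
\end{proof}

\subsection{The first main result: square summable correlations}\label{ss:first}

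\begin{thm}[Tail of the overlap for slowly growing $\Gamma_Z$]\label{t:main1}
Let $(Z_n)_{n\in\NN}$ be a centered Gaussian sequence with unit variances and correlations
$\rho_{nn'}$. Let $G$ be a slowly varying function with $G(k)\to\infty$. Assume:
\begin{enumerate}
\item[(i)] $R:=\sup_n\sum_{n'}\rho_{nn'}^2<\infty$.
\item[(ii)] $\Gamma_Z(k)\le(1+o(1))\,G(k)$.
\item[(iii)] There are sets $A_k\subset\NN$ with $|A_k|\sim k$, $\max A_k\le k^{1+o(1)}$ and
$\Var(\sum_{n\in A_k}Z_n)\ge(1-o(1))\,k\,G(k)$.
\end{enumerate}
Then for every $\la>1$ we have
\[
\ln\PP(\oO_\la\ge k)\sim-\la\,\frac{k\ln k}{G(k)}\qquad\mbox{as }k\to\infty.
\]
\end{thm}

\noindent A direct use of Lemma~\ref{l:conc} loses in the constant, because part of the
threshold is spent on ordinary fluctuations. We avoid this by splitting $Z$ into two independent
parts. One has small variances, and the other has bounded $\Gamma$.

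\begin{proof}
Put $\theta:=\sqrt\la$ and fix $0<\eta<\min\{1/4,(\theta-1)/4\}$. Throughout, $k$ is large.

\smallskip\noindent\textit{Upper bound.}
It suffices to bound the probability of at least $(1-\eta)k$ exceedances in a finite set $I$ of
integers larger than $\eta k$, uniformly in $I$. Let $\rho$ be the covariance matrix of
$(Z_n)_{n\in I}$ and $K:=2R/\eta^2$. In the spectral decomposition of $\rho$, let $\rho'$ collect
the eigenvalues $\le K$ and $\rho''$ the others. We may assume that $Z=Z'+Z''$ with independent
centered Gaussian vectors of covariances $\rho'$ and $\rho''$. In the sense of quadratic forms
we have $\rho',\rho''\le\rho$ and $\rho''\le\rho^2/K$. With (i) this gives
\[
\Gamma_{Z'}\le K,\qquad\Var Z'_n\le1,\qquad\Gamma_{Z''}\le\Gamma_Z,\qquad
\Var Z''_n\le R/K=\eta^2/2.
\]
Consider the following random subsets of $I$:
\begin{align*}
D&:=\{n:|Z''_n|>2\eta\ell_n\}, & S_1&:=\{n:|Z'_n|>(1+2\eta)\ell_n\},\\
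S_2&:=\{n\in D:|Z'_n|>2\eta\ell_n\}, & S_3&:=\{n:|Z''_n|>(\theta-2\eta)\ell_n\}.
\end{align*}
If $|Z_n|>\theta\ell_n$ and $n\notin S_1$, then $n\in D$, since $\theta-1-2\eta>2\eta$.
If also $n\notin S_2$, then $n\in S_3$. The probability in question is therefore at most
\begin{equation}\label{e:four}
\PP(|S_1|\ge\eta k)+\PP(|S_2|\ge\eta k,\ |D|\le Ck)+\PP(|D|>Ck)+\PP(|S_3|\ge(1-3\eta)k),
\qquad C:=2\la/\eta^2.
\end{equation}

For the first two terms we apply Lemma~\ref{l:conc} to $Z'$ with $j=\lceil\eta k/2\rceil$,
$r=\eta k/4$ and $s=\eta\ell_{\eta k}$. For the first term take $v_n=(1+\eta)\ell_n$, which is
allowed as $\sum_n n^{-(1+\eta)^2}\le r/2$. For the second, condition on $Z''$ and take the index
set $D$ and $v_n=\eta\ell_n$. This is allowed as
$\sum_{n\in D}n^{-\eta^2}\le Ck(\eta k)^{-\eta^2}\le r/2$. Both terms are thus at most
$\exp(-\eta^3k\ell_{\eta k}^2/(4K))$. This is negligible, because $G(k)\to\infty$.

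For the last two terms we apply Lemma~\ref{l:conc} to $Z''$ with $v_n=\eta\ell_n$ and $r=1$,
using $\PP(|Z''_n|>v_n)\le n^{-2}$. For the third term take $j=\lceil\la k/\eta^2\rceil$ and
$s=\eta\ell_{\eta k}$. For the fourth take $j=\lceil(1-4\eta)k\rceil$ and
$s=(\theta-3\eta)\ell_{\eta k}$. By (ii) and slow variation, their logarithms are at most
\[
-(1-o(1))\,\la\,\frac{k\ln k}{G(k)}\qquad\mbox{and}\qquad
-(1-o(1))(1-4\eta)(\theta-3\eta)^2\,\frac{k\ln k}{G(k)}.
\]
Insert these bounds in \eqref{e:four}, and let $k\to\infty$ and then $\eta\to0$.

\smallskip\noindent\textit{Lower bound.}
Let $A:=A_{\lceil(1+\eta)k\rceil}$, $S_0:=G(k)^{-1}\sum_{n\in A}Z_n$ and $a_n:=\Cov(S_0,Z_n)$.
By (iii) and (ii), respectively,
\[
\sum_{n\in A}a_n\ge(1-o(1))|A|\quad\mbox{and}\quad\sum_{n\in A}a_n^2\le(1+o(1))|A|,
\qquad\mbox{so that}\qquad\sum_{n\in A}(a_n-1)^2=o(k).
\]
Put $S:=(1+2\eta)\theta\ell_kS_0$. Under $\PP^S$, all but $o(k)$ of the variables $Z_n$, $n\in A$,
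have mean at least $(1+\eta)\theta\ell_k$. They have variance $1$, and $\ell_n\le(1+o(1))\ell_k$
on $A$. Hence the $\PP^S$-expected number of $n\in A$ with $|Z_n|\le\theta\ell_n$ is $o(k)$, and
Markov's inequality gives $\PP^S(\oO_\la\ge k)\to1$. Moreover
\[
\tfrac12\Var S\sim(1+2\eta)^2(1+\eta)\,\la\,k\ln k/G(k)\to\infty .
\]
Apply Lemma~\ref{l:tilt} and let $\eta\to0$.
\end{proof}

\subsection{The second main result: a common component}\label{ss:second}

\begin{thm}[Polynomial tail of the overlap]\label{t:main2}
Let $(U,V_1,V_2,\dots)$ be centered and jointly Gaussian. Assume that
\[
\Var U=\kappa^2>0,\qquad\Var V_n\to\nu^2>0,\qquad\Cov(U,V_n)\to0,\qquad\Gamma_V(k)=k^{o(1)}.
\]
Then for $Z_n=U+V_n$ and every $\la>\nu^2$ we have
$\PP(\oO_\la\ge k)=k^{-(\la-\nu^2)/\kappa^2+o(1)}$ as $k\to\infty$.
\end{thm}

\begin{proof}
\textit{Upper bound.} Fix $\la'\in(\nu^2,\la)$ and $p\in(1,\la'/\nu^2)$, and put $h:=k/\ln k$.
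For $n>h$ we have $\ell_n^2=\ell_{n/h}^2+\ell_h^2$. The Cauchy-Schwarz inequality gives
\[
\sqrt\la\,\ell_n\ge v_n+s,\qquad\mbox{where}\quad v_n:=\sqrt{\la'}\,\ell_{n/h}+2\kappa,
\quad s:=\sqrt{\la-\la'}\,\ell_h-2\kappa.
\]
We have $\PP(|U|>2\kappa)\le1/4$ and, for large $k$,
\[
\sum_{n>h}\PP(|V_n|>\sqrt{\la'}\,\ell_{n/h})\le\sum_{n>h}(h/n)^p=O(h)=o(k).
\]
So Lemma~\ref{l:conc} applies to $(Z_n)_{n>h}$ with $r=k/4$ and $j=\lceil k/2\rceil$.
Since $\Gamma_Z(j)\le(\kappa\sqrt j+\sqrt{\Gamma_V(j)})^2\sim\kappa^2j$, it yields
$\PP(\oO_\la\ge k)\le k^{-(\la-\la')/\kappa^2+o(1)}$. Let $\la'\to\nu^2$.

\smallskip\noindent\textit{Lower bound.}
Put $\alpha:=\la/(\la-\nu^2)$ and $b:=\nu\sqrt{\alpha-1}$, so that
$\sqrt{\la\alpha}=b+\sqrt{\la-\nu^2}$. Fix $\eta\in(0,b)$ and let
\[
I:=\NN\cap(k^\alpha/2,k^\alpha],\qquad T:=\#\{n\in I:V_n>(b-\eta)\ell_k\}.
\]
Then $\EE[T]=k^{\alpha-(b-\eta)^2/\nu^2+o(1)}$, and $\alpha-(b-\eta)^2/\nu^2>1$.
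The correlation matrix $\rho$ of $(V_n)_{n\in I}$ has norm $\Lambda=k^{o(1)}$.
For $d\ge1$ the entrywise product of $\Lambda\,\mathrm{Id}-\rho$ and $(\rho_{nn'}^{d-1})$ is
positive semidefinite by Schur's product theorem. Hence the matrix $(\rho_{nn'}^d)$ of $d$-th
powers has norm at most $\Lambda$. Expand the $n$-th indicator in $T$ in the orthonormal Hermite
polynomials of $V_n/\sqrt{\Var V_n}$, with coefficients $a_{n,d}$. Then
\[
\Var T=\sum_{d\ge1}\sum_{n,n'\in I}a_{n,d}\,a_{n',d}\,\rho_{nn'}^d
\le\Lambda\sum_{d\ge1}\sum_{n\in I}a_{n,d}^2\le\Lambda\,\EE[T].
\]
Thus $\PP(T\ge k)\to1$, and $\PP(T\ge k,\,U\ge0)\ge1/3$ for large $k$.

Let $S:=(\sqrt{\la-\nu^2}+2\eta)\,\ell_k\,U/\kappa^2$. For large $k$ and all $n\in I$ we have
$\Cov(S,Z_n)\ge(\sqrt{\la-\nu^2}+\eta)\ell_k$ and $\sqrt\la\,\ell_n\le\sqrt{\la\alpha}\,\ell_k$.
Therefore $\PP^S(\oO_\la\ge k)\ge1/3$. Since
$\frac12\Var S=(\sqrt{\la-\nu^2}+2\eta)^2\kappa^{-2}\ln k$, Lemma~\ref{l:tilt} and $\eta\to0$
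complete the proof.
\end{proof}

\section{\textbf{Applications to deviation frequencies of schemes for linear SDE}}\label{s:app}

\subsection{Schemes and their deviation frequencies}

Let $W$ be a standard Brownian motion. For $f\in L^2[0,1]$, with norm $\|f\|$, write
$W(f):=\int_0^1f\,dW$. For smooth functions $a,b$ on $[0,1]$ we consider
\begin{equation}\label{e:SDE}
dX_t=a(t)X_t\,dt+b(t)\,dW_t,\quad X_0=0,\qquad\mbox{so that}\qquad
X_1=W(\phi),\quad\phi(t):=b(t)\,e^{\int_t^1a(s)ds}.
\end{equation}
\textit{Throughout this section we fix $m\in\NN$ and assume that $\phi^{(m)}\not\equiv0$.}
Otherwise the data of the next definition determine $X_1$ exactly. Let $H_N$ be the space of
functions that are polynomials of degree less than $m$ on each cell $[i/N,(i+1)/N)$, and let
$P_N$ be the orthogonal projection onto $H_N$.

\begin{defn}\label{d:scheme}
A \textbf{scheme of class $m$} is a sequence $Y=(Y_N)_{N\in\NN}$ in which each $Y_N$ is a Borel
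function of $W(p_1),\dots,W(p_{mN})$, where $p_1,\dots,p_{mN}$ is a basis of $H_N$.
With $\sigma_N:=\|\phi-P_N\phi\|>0$, its \textbf{deviation frequencies} are
\[
\oO_\la(Y):=\#\{N:|X_1-Y_N|>\sigma_N\sqrt{2\la\ln N}\}\qquad\mbox{and}\qquad
\uU_\e(Y):=\#\{N:|X_1-Y_N|>\e\}.
\]
\end{defn}

\noindent Class $1$ uses the increments $\Delta W$. Class $2$ also uses the integrals $\Delta Z$
of \cite[Sec.~11.2]{KP92}. The mean square optimal scheme is the conditional expectation of $X_1$
given the data, as in \cite{CC80}. It is
\[
Y_N^*:=W(P_N\phi),\qquad\mbox{with}\qquad X_1-Y_N^*=\sigma_NW(f_N),\qquad
f_N:=(\phi-P_N\phi)/\sigma_N .
\]
Its error is centered, Gaussian and independent of the data. Hence
$\PP(|X_1-Y_N|>x)\ge\PP(|X_1-Y_N^*|>x)$ for every scheme and every $x$.
In particular $\EE[\oO_\la(Y)]=\infty$ for all schemes if $\la\le1$.

\subsection{A weighted version of G\'al's theorem and the structure of the errors}

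Let $\psi_N(t):=\sqrt{12}\,(\{Nt\}-\frac12)$, where $\{\cdot\}$ is the fractional part.
The Fourier coefficients of $\psi_1$ are $i\sqrt3/(\pi j)$, $j\neq0$. Parseval's identity gives
the classical Franel-Landau formula
\begin{equation}\label{e:Franel}
\langle\psi_M,\psi_N\rangle=\frac{\gcd(M,N)^2}{MN}.
\end{equation}
For $g\equiv1$, property (ii) in the next lemma is due to Lewko and Radziwi\l\l\ \cite{LR17}.
Step~1 adapts their random Euler product, the Cauchy-Schwarz estimate in Step~2 is of the kind
used by Hilberdink \cite{Hi09}, and Step~4 starts from G\'al's sets of divisors \cite{Ga49}.
What we add is the weight $g$ and the control of $\max A_k$.

\begin{lem}\label{l:Gal}
Let $g$ be continuous on $[0,1]$ with $\|g\|=1$. Then the sequence $(W(g\psi_N))_{N\in\NN}$ has
the properties \textnormal{(ii)} and \textnormal{(iii)} of Theorem~\ref{t:main1} with
\[
G_0(k):=\frac{6e^{2\gamma}}{\pi^2}(\ln\ln k)^2 .
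\]
\end{lem}

\begin{proof}
Let $F=\sum_Nc_N\psi_N$, where $\sum c_N^2=1$ and at most $k$ coefficients are nonzero.
All estimates are uniform in $(c_N)$. Put $y:=\ln k\,\ln\ln k$. Call an integer \textit{smooth}
if all its prime factors are $\le y$, and \textit{rough} if all are $>y$. For $n\in\NN$ let
\[
x_0(n):=\sum_{j|n,\ j\text{ rough}}\frac{c_{n/j}}j,\qquad
x(n):=\sum_{j|n}\frac{c_{n/j}}j=\sum_{j|n,\ j\text{ smooth}}\frac{x_0(n/j)}j .
\]
Then $\hat F(0)=0$ and $|\hat F(\pm n)|=\frac{\sqrt3}\pi|x(n)|$.

\smallskip\noindent\textit{Step 1: the large primes.}
Let $\chi$ be completely multiplicative, with independent values $\chi(p)$ at the primes that
are uniform on the unit circle. The variables $\chi(n)$ are orthonormal. Put
$D:=\sum_Nc_N\chi(N)$ and $\zeta_z:=\prod_{y<p\le z}(1-\chi(p)/p)^{-1}$.
For $n\le z$ the coefficient of $\chi(n)$ in $\zeta_zD$ is $x_0(n)$.
We have $\EE|D|^2=1$ and $|D|^2\le k$. Jensen's inequality for the measure $|D|^2d\PP$ gives,
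for $q\ge1$,
\[
\sum_{n\le z}x_0(n)^2\le\EE|\zeta_zD|^2\le\big(k\,\EE|\zeta_z|^{2q}\big)^{1/q}.
\]
The variables $\ln|1-\chi(p)/p|$ are independent, centered and bounded in modulus by $1/(p-1)$.
By Hoeffding's lemma,
$\EE|\zeta_z|^{2q}\le\exp(2q^2\sum_{p>y}(p-1)^{-2})\le\exp(4q^2/y)$ for $y\ge4$.
Taking $q=\sqrt{y\ln k}$ and $z\to\infty$ we obtain
\[
\sum_nx_0(n)^2\le\exp\big(5/\sqrt{\ln\ln k}\big)=1+o(1).
\]

\noindent\textit{Step 2: the small primes.}
By Mertens' theorem, $\Pi:=\prod_{p\le y}(1-1/p)^{-1}\sim e^\gamma\ln\ln k$.
The Cauchy-Schwarz inequality gives $x(n)^2\le s(n)w(n)$, where
\[
s(n):=\prod_{p\le y,\ p|n}\Big(1-\frac1p\Big)^{-1}\le\min\{\Pi,n\},\qquad
w(n):=\sum_{j|n,\ j\text{ smooth}}\frac{x_0(n/j)^2}j .
\]
By Step 1, $\sum_nw(n)=\Pi\sum_nx_0(n)^2\le(1+o(1))\Pi$. Hence
\begin{equation}\label{e:unweighted}
\|F\|^2=\frac6{\pi^2}\sum_nx(n)^2\le(1+o(1))\frac6{\pi^2}\Pi^2\sim G_0(k).
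\end{equation}

\noindent\textit{Step 3: the weight.}
Fix an integer $l\ne0$. A prime that divides both $n$ and $l-n$ divides $l$. Therefore
$s(|n|)\,s(|l-n|)\le\Pi\,s(|l|)\le\Pi|l|$ for $n\neq0,l$, and
\[
|\widehat{F^2}(l)|\le\frac3{\pi^2}\sqrt{\Pi|l|}\sum_{n\ne0,l}\sqrt{w(|n|)\,w(|l-n|)}
\le\frac6{\pi^2}\sqrt{\Pi|l|}\,\sum_{n\ge1}w(n)=O(\Pi^{3/2})=o(G_0(k)).
\]
Since $g^2$ is Riemann integrable, it lies between two trigonometric polynomials whose
integrals are arbitrarily close to $1$. Integrating them against $F^2$ and using
\eqref{e:unweighted}, we find
\begin{equation}\label{e:weighted}
\|gF\|^2=\|F\|^2+o(G_0(k)).
\end{equation}
Together with \eqref{e:unweighted} this proves (ii).

\smallskip\noindent\textit{Step 4: extremal sets of small integers.}
Let $\omega:=\lceil\ln\ln k\rceil$, $z:=\omega^{-2}\ln k$ and $Q:=\prod_{p\le z}p^{\omega-1}$.
By Chebyshev's estimate, $\ln Q=O(\omega z)=o(\ln k)$. Let $\mathcal D$ be the set of divisors of
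$Q$ and
\[
A_k:=\{d\,(1+iQ): d\in\mathcal D,\ 0\le i<\lceil k/|\mathcal D|\rceil\}.
\]
These numbers are distinct, because $1+iQ$ is coprime to $Q$. Thus $k\le|A_k|\le k+Q$ and
$\max A_k\le k^{1+o(1)}$. All terms \eqref{e:Franel} are positive. Keeping only the pairs with
the same $i$, we get
\[
\frac1{|A_k|}\Big\|\sum_{N\in A_k}\psi_N\Big\|^2
\ge\prod_{p\le z}\Big(1+2\sum_{v=1}^{\omega-1}\Big(1-\frac v\omega\Big)p^{-v}\Big)
\ge\prod_{p\le z}\frac{p+1}{p-1}\Big(1-\frac{2p}{\omega(p^2-1)}\Big).
\]
For the second inequality we extended the sum to all $v\ge1$, which adds nonpositive terms.
Now $\frac{p+1}{p-1}=(1-p^{-2})(1-1/p)^{-2}$ and $\omega^{-1}\sum_{p\le z}1/p\to0$.
By Mertens' theorem the last product is asymptotic to
$\frac6{\pi^2}(e^\gamma\ln z)^2\sim G_0(k)$. Then (iii) follows from \eqref{e:weighted},
applied with $|A_k|$ in place of $k$.
\end{proof}

\noindent A sequence $(e_N)$ in $L^2[0,1]$ is a \textit{Bessel sequence} if
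$\|\sum c_Ne_N\|^2\le C\sum c_N^2$ for some $C$ and all finite sums. Equivalently,
$(W(e_N))$ has bounded $\Gamma$. The property is preserved by sums and by multiplication
with a fixed bounded function. It holds whenever $\sum\|e_N\|^2<\infty$.

\begin{lem}\label{l:dil}
Let $g\in C^1[0,1]$ with $\|g\|=1$, and let $L\ne0$ be a polynomial with $\int_0^1L=0$.
Put $L_N(t):=L(\{Nt\})$ and $\beta:=(L(1)-L(0))/\sqrt{12}$.
Let $e_N=gL_N+r_N$ with $\|r_N\|_\infty=O(1/N)$. Then:
\begin{enumerate}
\item[(a)] $\|e_N\|=\|L\|+O(1/N)$.
\item[(b)] $(e_N-\beta g\psi_N)_{N\in\NN}$ is a Bessel sequence.
\item[(c)] If the total variations of the $r_N$ are bounded, then
$\sup_N\sum_M\langle e_N,e_M\rangle^2<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\|gL_N\|^2=\int_0^1L(x)^2\,\frac1N\sum_{i=0}^{N-1}g(\frac{i+x}N)^2\,dx$, and the
Riemann sum is $1+O(1/N)$.

(b) The periodic function $u:=L_1-\beta\psi_1$ is continuous and piecewise polynomial with mean
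zero, so $\hat u(j)=O(j^{-2})$. For each $j\ne0$ the functions $e^{2\pi ijNt}$, $N\in\NN$, are
orthonormal. Hence $\|\sum_Nc_Nu(N\cdot)\|\le(\sum_Nc_N^2)^{1/2}\sum_j|\hat u(j)|$.
It remains to note that $e_N-\beta g\psi_N=g\,u(N\cdot)+r_N$.

(c) Let $v:=ge_N=g^2L_N+gr_N$. Then $\langle e_N,e_M\rangle=\langle v,L_M\rangle+O(1/M)$,
uniformly in $N$. The Fourier coefficients of $g^2$, $L_1$ and $gr_N$ are $O(1/(1+|j|))$,
uniformly in $N$. The $\ell^{6/5}$ norm of $\hat L_N$ does not depend on $N$. By Young's
inequality $\ell^{6/5}*\ell^{6/5}\subset\ell^{3/2}$, the $\ell^{3/2}$ norm of $\hat v$ is bounded
uniformly in $N$. Finally,
\[
|\langle v,L_M\rangle|\le C\sum_{j\ge1}|\hat v(jM)|/j .
\]
The right-hand side is a convolution on the discrete multiplicative group of positive rationals.
Young's inequality $\ell^{3/2}*\ell^{6/5}\subset\ell^2$ on this group proves (c).
\end{proof}

\begin{lem}\label{l:kernel}
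Let $g:=\phi^{(m)}/\|\phi^{(m)}\|$. Let $\beta:=\sqrt{(2m+1)/3}$ for odd $m$ and $\beta:=0$ for
even $m$. Then $(f_N-\beta g\psi_N)$ is a Bessel sequence,
$R:=\sup_N\sum_M\langle f_N,f_M\rangle^2$ is finite, and
\begin{equation}\label{e:sigma}
\sigma_N=c_m\|\phi^{(m)}\|\,N^{-m}\,(1+O(1/N)),\qquad c_m:=\frac{m!}{(2m)!\sqrt{2m+1}} .
\end{equation}
\end{lem}

\begin{proof}
Let $L$ be the Legendre polynomial of degree $m$ on $[0,1]$ with $\|L\|=1$. Its leading
coefficient is $\sqrt{2m+1}\binom{2m}m$, and $L(1)=(-1)^mL(0)=\sqrt{2m+1}$.
On the $i$-th cell write $t=(i+x)/N$. By Taylor's formula, $\phi(t)$ is the sum of a polynomial
in $x$ of degree less than $m$, the term $N^{-m}\phi^{(m)}(i/N)\,x^m/m!$, and a remainder of order
$N^{-m-1}$ in the $C^1$ norm with respect to $x$. Subtracting the projection removes the
polynomial, turns $x^m/m!$ into $c_mL(x)$, and preserves the order of the remainder.
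Also $\phi^{(m)}(i/N)-\phi^{(m)}(t)=O(1/N)$ in the same norm. Hence
\[
\phi-P_N\phi=c_m\|\phi^{(m)}\|N^{-m}(gL_N+r_N),
\]
where $\|r_N\|_\infty=O(1/N)$ and $r_N$ has total variation $O(1)$.
Lemma~\ref{l:dil}(a) gives \eqref{e:sigma}. So $f_N$ is $gL_N+r_N$ times a constant $1+O(1/N)$.
As $gL_N$ has total variation $O(N)$, this constant can be absorbed in $r_N$.
Now apply Lemma~\ref{l:dil}(b) and (c).
\end{proof}

\subsection{A lower bound for all schemes}

We begin with question ii.). The proof uses a hypercube of perturbations, in the manner of
Assouad \cite{As83}.

\begin{thm}[Universal lower bound on the deviation frequency]\label{t:all}
Let $Y$ be any scheme of class $m$ for \eqref{e:SDE}, and let $\la>1$ and $\e>0$.
Then, as $k\to\infty$,
\[
\PP(\oO_\la(Y)\ge k)\ge\exp\big(-(2\la+o(1))\,k\ln k\big).
\]
Moreover $\PP(\uU_\e(Y)\ge k)\ge\exp(-C\e^2k^{2m+1})$ for large $k$, where $C$ depends only on
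$\phi$ and $m$.
\end{thm}

\begin{proof}
Let $\e_N$ be the tolerance at step number $N$ in either case, and let $\oO$ be the corresponding
count. Fix $\eta>0$ and put $n:=\lceil(2+\eta)k\rceil$ and $u:=1+\max_{N\le n}\e_N/\sigma_N$.
For $\tau\in\{-1,1\}^n$ let
\[
h_\tau:=u\sum_{N\le n}\tau_Nf_N,\qquad\PP_\tau:=\PP^{W(h_\tau)}.
\]
Let $D_N(\tau)$ be the value of $X_1-Y_N$ after each $W(f)$ is replaced by
$W(f)+\langle f,h_\tau\rangle$. Its law under $\PP$ is the law of $X_1-Y_N$ under $\PP_\tau$.
We have $f_N\perp H_N$ and $\langle\phi,f_N\rangle=\sigma_N$. Reversing $\tau_N$ therefore leaves
the data of $Y_N$ unchanged, and it moves $D_N(\tau)$ by $2u\sigma_N>2\e_N$.
At least one of the two values has modulus larger than $\e_N$. It follows that the average of
\[
M(\tau):=\sum_{N\le n}\PP_\tau(|X_1-Y_N|>\e_N)
\]
over all $\tau$ is at least $n/2$.

For uniformly distributed $\tau$, the variable $\|h_\tau\|^2/u^2$ has mean $n$ and, by
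Lemma~\ref{l:kernel}, variance at most $2Rn$. So it exceeds $n+n^{3/4}$ with probability at most
$2R/\sqrt n$. Since $0\le M\le n$, for large $k$ there is a $\tau$ with
\[
\|h_\tau\|^2\le u^2(n+n^{3/4})\qquad\mbox{and}\qquad M(\tau)\ge n/2-2R\sqrt n.
\]
From $M(\tau)\le k+n\,\PP_\tau(\oO\ge k)$ we get
$\PP_\tau(\oO\ge k)\ge\frac12-\frac1{2+\eta}-o(1)$. Lemma~\ref{l:tilt} yields
\[
\ln\PP(\oO\ge k)\ge-(1+o(1))\,u^2n/2.
\]
In the first case $u^2\sim2\la\ln k$, and we let $\eta\to0$. In the second case we take $\eta=1$
and use $u\sim\e n^m/(c_m\|\phi^{(m)}\|)$, which follows from \eqref{e:sigma}.
\end{proof}

\subsection{The mean square optimal scheme and its M\"obius correction}

\begin{thm}[Deviation frequency of the mean square optimal scheme]\label{t:opt}
Let $\la>1$. If $m$ is odd, then
\[
\lim_{k\to\infty}\frac{(\ln\ln k)^2}{k\ln k}\,\ln\PP(\oO_\la(Y^*)\ge k)
=-\frac{\pi^2\la}{(4m+2)\,e^{2\gamma}} .
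\]
If $m$ is even, then $-\ln\PP(\oO_\la(Y^*)\ge k)\asymp k\ln k$ as $k\to\infty$.
\end{thm}

\begin{proof}
The count $\oO_\la(Y^*)$ is the overlap statistic $\oO_\la$ of $Z_N=W(f_N)$.
By Lemma~\ref{l:kernel}, condition (i) of Theorem~\ref{t:main1} holds, and
\[
\Big\|\sum c_Nf_N\Big\|=\beta\,\Big\|\sum c_Ng\psi_N\Big\|+O\Big(\big(\textstyle\sum c_N^2\big)^{1/2}\Big).
\]
For odd $m$, Lemma~\ref{l:Gal} gives (ii) and (iii) with $G=\frac{2m+1}3G_0$, and
Theorem~\ref{t:main1} applies. For even $m$ we have $\beta=0$, so $\Gamma_Z$ is bounded.
The claim then follows from Proposition~\ref{p:bounded} and Theorem~\ref{t:all}.
\end{proof}

\begin{rem}
(1.) For odd $m$ this locates the boundary of the mean deviation frequencies in the sense of
\cite{EH22,EHS23}. If $\Lambda_r(k)=\exp(rk\ln k/(\ln\ln k)^2)$ for large $k$, then
$\EE[\Lambda_r(\oO_\la(Y^*))]$ is finite for $r<\pi^2\la/((4m+2)e^{2\gamma})$ and infinite for
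$r$ above this value.
(2.) In particular, Freedman's bound \eqref{e:Freedman} does not extend from independent events
to Gaussian exceedances with uniformly square summable correlations.
\end{rem}

\noindent The factor $(\ln\ln k)^2$ can be removed at an arbitrarily small cost in mean square
error. We use the orthogonalization of the $\psi_N$ by M\"obius inversion, which goes back to
Romanoff \cite{Ro45} (see also \cite{FKK20}), and apply it to the large primes only.

\begin{thm}[A scheme with optimal speed]\label{t:mob}
For $\la>1$ and $\delta>0$ there are a scheme $\tilde Y$ of class $m$, linear in the data, and a
constant $c>0$ with the following properties. For all $N$ we have
$\EE|X_1-\tilde Y_N|^2\le(1+\delta)\sigma_N^2$. For every $\e>0$ and all large $k$ we have
\[
\PP(\oO_\la(\tilde Y)\ge k)\le\exp(-c\,k\ln k)\qquad\mbox{and}\qquad
\PP(\uU_\e(\tilde Y)\ge k)\le\exp(-c\,\e^2k^{2m+1}).
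\]
\end{thm}

\begin{proof}
We may assume that $1+\delta<\la$. With $\beta$ and $g$ as in Lemma~\ref{l:kernel}, choose
$y\in\NN$ such that $\beta^2\|g\|_\infty^2\le\delta y$. Write $N=N_0N_1$, where the prime factors
of $N_0$ are $\le y$ and those of $N_1$ are $>y$. Let $\mu$ be the M\"obius function and
\[
J(n):=\sum_{d|n}\mu(n/d)\,d^2=n^2\prod_{p|n}(1-p^{-2}),\qquad
\tilde\psi_N:=\frac{N_1}{J(N_1)}\sum_{d|N_1}\mu(N_1/d)\,d\,\psi_{N_0d}.
\]
For $d|N_1$ and $d'|M_1$, formula \eqref{e:Franel} gives
\[
dd'\,\langle\psi_{N_0d},\psi_{M_0d'}\rangle=\langle\psi_{N_0},\psi_{M_0}\rangle\gcd(d,d')^2
=\langle\psi_{N_0},\psi_{M_0}\rangle\sum_{r|d,\ r|d'}J(r).
\]
Since $\sum_{d:\,r|d|N_1}\mu(N_1/d)=\ind\{r=N_1\}$, we obtain
\begin{equation}\label{e:orth}
\langle\tilde\psi_N,\tilde\psi_M\rangle
=\ind\{N_1=M_1\}\,\frac{N_1^2}{J(N_1)}\,\langle\psi_{N_0},\psi_{M_0}\rangle,
\qquad\frac{N_1^2}{J(N_1)}\le\prod_{n>y}(1-n^{-2})^{-1}=1+\frac1y .
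\end{equation}
This symmetric matrix has nonnegative entries and row sums at most
$2\prod_{p\le y}\frac{p+1}{p-1}$. Hence $(\tilde\psi_N)$ is a Bessel sequence.

On each cell of the $N$-th grid, both $\tilde\psi_N$ and $\psi_N$ are affine with slope
$\sqrt{12}\,N$. So $s_N:=\tilde\psi_N-\psi_N$ is constant on the cells. In particular
$s_N\perp\psi_N$, and \eqref{e:orth} gives $\|s_N\|^2\le1/y$.
Let $g_N(t):=g(\lfloor Nt\rfloor/N)$. Then $g_Ns_N\in H_N$, and we define
\[
\tilde Y_N:=Y_N^*-\beta\,\sigma_NW(g_Ns_N).
\]
Its error is $\sigma_NW(\tilde f_N)$, where
\[
\tilde f_N=f_N+\beta g_Ns_N=(f_N-\beta g\psi_N)+\beta g\tilde\psi_N+\beta(g_N-g)s_N .
\]
As $f_N\perp H_N$, the first expression shows that $\|\tilde f_N\|^2\le1+\delta$.
The second is a sum of three Bessel sequences, the last of which has norms $O(1/N)$.
Apply Proposition~\ref{p:bounded} with $u_N=\sqrt\la\,\ell_N$, and again with $u_N=c'\e N^m$,
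where $c':=\inf_N(\sigma_NN^m)^{-1}>0$.
\end{proof}

\begin{exm}[A scheme with independent errors]
Let $dX_t=t\,dW_t$ and $m=1$. Then $f_N=\psi_N$, $\sigma_N=1/(\sqrt{12}N)$, and $Y_N^*$ is the
midpoint rule $\sum_i\frac{i+1/2}N(W_{(i+1)/N}-W_{i/N})$. The construction above with $y=1$ is a
Richardson extrapolation over the divisors of $N$:
\[
\tilde Y_N=\frac1{J(N)}\sum_{d|N}\mu(N/d)\,d^2\,Y_d^*,\qquad
X_1-\tilde Y_N=\sigma_NW(\tilde\psi_N).
\]
By \eqref{e:orth} these errors are independent, although all runs use the same Brownian path.
Their variances are at most $\frac{\pi^2}6\sigma_N^2$. If $q:=6\la/\pi^2>1$, then
\[
\EE\big[k^{q\,\oO_\la(\tilde Y)}\big]\le\prod_N\big(1+(k/N)^q\big)
\le\exp\Big(k\int_0^\infty\ln(1+x^{-q})\,dx\Big),
\]
so that $\PP(\oO_\la(\tilde Y)\ge k)\le\exp(-qk\ln k+O(k))$. For this equation and
$\la>\pi^2/6$, the best constant in front of $k\ln k$ among all schemes of class $1$ therefore
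lies between $6\la/\pi^2$ and $2\la$. We do not know its value.
\end{exm}

\subsection{Polynomial deviation frequencies of It\^o-Taylor schemes}

We finish with the Ornstein-Uhlenbeck equation $dX_t=aX_t\,dt+dW_t$, $X_0=0$, with a constant
$a\ne0$. Let $T_j(z):=\sum_{i=0}^jz^i/i!$ and $h:=1/N$. The It\^o-Taylor scheme of class $m$ is
$Y_N^{\mathrm T}:=\xi_N$, where $\xi_0=0$ and
\[
\xi_{i+1}=T_m(ah)\,\xi_i+\int_{ih}^{(i+1)h}T_{m-1}\big(a((i+1)h-s)\big)\,dW_s .
\]
For $m=1$ this is the Euler scheme. For $m=2$ it reads
$\xi_{i+1}=(1+ah+\frac12a^2h^2)\xi_i+\Delta W+a\Delta Z$. For the present equation, that is the
explicit order $1.5$ scheme of \cite[Sec.~11.2]{KP92} treated in \cite[Sec.~3.3.2]{EH22}.

\begin{thm}[Exact polynomial order]\label{t:taylor}
Let $C_m:=\frac1{m+1}\binom{2m}m$ and $\la>m^2C_m^2$. Then, as $k\to\infty$,
\[
\PP(\oO_\la(Y^{\mathrm T})\ge k)=k^{-\vartheta+o(1)},\qquad\mbox{where}\quad
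\vartheta:=\frac{\la-m^2C_m^2}{(2m+1)\,C_m^2\,I_a},\quad
I_a:=\frac{\int_0^1(1+as)^2e^{2as}ds}{\int_0^1e^{2as}ds}.
\]
In particular $\vartheta=(\la-1)/(3I_a)$ for the Euler scheme, and $\vartheta=(\la-16)/(20I_a)$
for the order $1.5$ scheme.
\end{thm}

\begin{proof}
We split the error into an oscillating part and a part that does not depend on $N$. For the
Euler scheme such a splitting is known, see \cite[Sec.~3.3]{CCH26}.
We have $\phi(t)=e^{a(1-t)}$ and $Y_N^{\mathrm T}=W(\phi_N)$, where
\[
\phi_N(t)=T_{m-1}(ah(1-x))\,T_m(ah)^{N-i-1}\qquad\mbox{for }t=(i+x)h,\ x\in[0,1).
\]
From $T_j(z)=e^z(1-z^{j+1}/(j+1)!+O(z^{j+2}))$ we get, uniformly in $t$,
\[
\phi(t)-\phi_N(t)=\frac{(ah)^m}{m!}\,\phi(t)\Big((1-x)^m+\frac{a(1-t)}{m+1}\Big)+O(h^{m+1}).
\]
Put $B:=\sqrt{2m+1}\,C_m$ and
\[
g:=\operatorname{sgn}(a)^m\frac{\phi}{\|\phi\|},\qquad L(x):=B\big((m+1)(1-x)^m-1\big),\qquad
u(t):=B\,g(t)\,(1+a(1-t)).
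\]
Dividing by \eqref{e:sigma} gives $(\phi-\phi_N)/\sigma_N=u+e_N$, where $e_N=gL_N+r_N$ and
$\|r_N\|_\infty=O(1/N)$.

Let $U:=W(u)$ and $V_N:=W(e_N)$. Then $\kappa^2:=\Var U=(2m+1)C_m^2I_a$. Since $\int_0^1L=0$, we
have $\Cov(U,V_N)\to0$. By Lemma~\ref{l:dil}(a), $\Var V_N\to\nu^2:=\|L\|^2=m^2C_m^2$.
By Lemma~\ref{l:dil}(b) and Lemma~\ref{l:Gal}, $\Gamma_V(k)=O((\ln\ln k)^2)$.
The claim now follows from Theorem~\ref{t:main2}.
\end{proof}

\begin{rem}
The failure probabilities of $Y^{\mathrm T}$ are $N^{-q+o(1)}$ with $q=\la/(\nu^2+\kappa^2)$.
For $q>2$, \cite[Example~1]{EH22} gives the moments of $\oO_\la(Y^{\mathrm T})$ of order less than
$q-1$. By Theorem~\ref{t:taylor}, the moments are finite below the order
$\vartheta=q+(q-1)\nu^2/\kappa^2$ and infinite above it.
\end{rem}

\begin{thebibliography}{99}

\bibitem{As83} Assouad, P., 1983. Deux remarques sur l'estimation.
C. R. Acad. Sci. Paris S\'er. I Math. 296, 1021--1024.

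\bibitem{Bo75} Borell, C., 1975. The Brunn-Minkowski inequality in Gauss space.
Invent. Math. 30, 207--216.

\bibitem{CCH26} Chen, C., Chen, X., Hong, J., 2026. Almost sure asymptotics of numerical errors
for SDEs with additive noise. arXiv:2611.16457.

\bibitem{CC80} Clark, J.M.C., Cameron, R.J., 1980. The maximum rate of convergence of discrete
approximations for stochastic differential equations. In: Stochastic Differential Systems,
Lecture Notes in Control and Inform. Sci. 25, Springer, 162--171.

\bibitem{EH22} Estrada, L.F., H\"ogele, M.A., 2022. Moment estimates in the first Borel-Cantelli
Lemma with applications to mean deviation frequencies. arXiv:2204.04369.

\bibitem{EHS23} Estrada, L.F., H\"ogele, M.A., Steinicke, A., 2023. On the tradeoff between almost
sure error tolerance and mean deviation frequency in martingale convergence. arXiv:2310.09055.

\bibitem{FKK20} Feng, J.-W., Kanemitsu, S., Kuzumaki, T., 2020. Arithmetical Fourier transforms
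and Hilbert space: restoration of the lost legacy. Hardy-Ramanujan J. 43, 56--68.

\bibitem{Fr73} Freedman, D., 1973. Another note on the Borel-Cantelli lemma and the strong law,
with the Poisson approximation as a by-product. Ann. Probab. 1, 910--925.

\bibitem{Ga49} G\'al, I.S., 1949. A theorem concerning Diophantine approximations.
Nieuw Arch. Wiskunde (2) 23, 13--38.

\bibitem{Hi09} Hilberdink, T., 2009. An arithmetical mapping and applications to $\Omega$-results
for the Riemann zeta function. Acta Arith. 139, 341--367.

\bibitem{HS23} H\"ogele, M.A., Steinicke, A., 2023. Deviation frequencies of Brownian path
property approximations. arXiv:2302.04115.

\bibitem{IK26} Iksanov, A., Kotelnikova, V., 2026. On tail behavior of infinite sums of
independent indicators. arXiv:2602.08093.

\bibitem{KN07} Kloeden, P.E., Neuenkirch, A., 2007. The pathwise convergence of approximation
schemes for stochastic differential equations. LMS J. Comput. Math. 10, 235--253.

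\bibitem{KP92} Kloeden, P.E., Platen, E., 1992. Numerical Solution of Stochastic Differential
Equations. Springer, Berlin.

\bibitem{LR17} Lewko, M., Radziwi\l\l, M., 2017. Refinements of G\'al's theorem and applications.
Adv. Math. 305, 280--297. arXiv:1408.2334.

\bibitem{Ro45} Romanoff, N.P., 1945. On a special orthonormal system and its connection with
theory of primes (Russian). Mat. Sbornik N.S. 16(58), 353--364.

\end{thebibliography}
\end{document}
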